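# CONVERGENCE RATES WITHOUT SOURCE CONDITIONS IN REGULARIZATION FOR SEEPAGE WITH A LIMITING GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the error of the Browder–Tikhonov regularization for the mixed variational inequality of seepage with a limiting gradient in $\mathbb R^n$, without any source condition. The filtration law grows linearly and is strongly increasing above the limiting gradient. Suppose the flow is driven only by a $C^2$ boundary pressure, in a bounded domain with a uniform exterior ball condition. Then the uniform error is $O(\alpha^{1/(n-1)})$ for $n\ge3$, and this order is attained. For $n=2$ it is $O(\alpha\ln^2\alpha)$. The error in $H^1$ is $O(\alpha^{1/(2n-2)})$, with a logarithmic factor if $n=2$ and the law has no jump. Rates for perturbed data follow. A bounded nonnegative source with a polynomial lower mass bound still permits a power rate in the uniform norm, while a smooth source without such a bound can destroy every power rate.

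## 1. INTRODUCTION

Let $\Omega$ be a bounded open set in $\mathbb R^n$, $n\ge2$, let $b$ be a prescribed boundary pressure, and put $V=b+H^1_0(\Omega)$. A filtration law with limiting gradient $\beta>0$ is a function
$$g=g_0+\vartheta\chi_{(\beta,\infty)},\qquad \vartheta\ge0,$$
where $g_0$ is continuous and vanishes on $[0,\beta]$. We assume throughout that, for some $c_1,c_2>0$,
$$g_0(\xi)-g_0(\eta)\ge c_1(\xi-\eta)\quad(\xi\ge\eta\ge\beta),\qquad g(\xi)\le c_2\xi\quad(\xi\ge0).\tag{1.1}$$
The model case is $g_0(\xi)=(\xi-\beta)^+$. Set
$$\langle A(u),y\rangle=\int_\Omega g_0(|\nabla u|)\frac{\nabla u\cdot\nabla y}{|\nabla u|}\,dx,\qquad \varphi(u)=\vartheta\int_\Omega(|\nabla u|-\beta)^+dx .$$
Given a source $f\in H^{-1}(\Omega)$, the pressure $u\in V$ satisfies the mixed variational inequality
$$\langle A(u)-f,v-u\rangle+\varphi(v)-\varphi(u)\ge0,\qquad\forall v\in V.\tag{1.2}$$
Equivalently, it minimizes over $V$ the functional
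$$J(v)=\int_\Omega F(|\nabla v|)\,dx-\langle f,v\rangle,\qquad F(\xi)=\int_0^\xi g .$$

Problem (1.2) is ill-posed. For instance, if $f=0$ and $b$ is $\beta$-Lipschitz, then every $\beta$-Lipschitz element of $V$ is a solution. We denote by $u_0$ the solution with the least Dirichlet integral.

The regularization of [4, 11], with the harmonic function $u_*\in V$ as selection element, defines $u^\tau_\alpha\in V$, $\tau=(h,\delta,\varepsilon)$, by
$$\langle A_h(u^\tau_\alpha)-f_\delta,v-u^\tau_\alpha\rangle+\alpha\int_\Omega\nabla u^\tau_\alpha\cdot\nabla(v-u^\tau_\alpha)\,dx+\varphi_\varepsilon(v)-\varphi_\varepsilon(u^\tau_\alpha)\ge0,\quad\forall v\in V.\tag{1.3}$$
Here $A_h$ is monotone and hemicontinuous, $\varphi_\varepsilon$ is convex and continuous, and
$$\|A_h(v)-A(v)\|_{H^{-1}}\le h(1+\|\nabla v\|),\quad \|f_\delta-f\|_{H^{-1}}\le\delta,\quad|\varphi_\varepsilon(v)-\varphi(v)|\le\varepsilon(1+\|\nabla v\|),\tag{1.4}$$
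where $\|\cdot\|$ is the norm of $L^2(\Omega)$. For exact data we write $u_\alpha$. This function minimizes $J(v)+\frac\alpha2\|\nabla v\|^2$, and it is classical that $u_\alpha\to u_0$ in $H^1$ as $\alpha\to0$.

Buong and Thuy [4] estimated the error of such methods for inverse-strongly monotone operators, with the seepage problem as their example. In Hilbert space their best order is $(h+\delta+\varepsilon)^{1/6}$. It requires a tangential cone condition and a source condition, both involving the Fréchet derivative $A'(u_0)$, and these two conditions are not checked for the example. For variational inequalities, Plato and Hofmann [13] improved the estimates of [12] to $\alpha^{1/2}$ and $\delta^{1/3}$, assuming a Lipschitz derivative and a small source element. Variational source conditions dispense with the derivative [9, 10], but an explicit rate then requires a separate verification for the problem at hand.

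The regularization of discontinuous filtration laws is studied in [1, 2], and the same degenerate equation occurs in congested transport [3]. A rate for a different selection problem, the limit of $p$-harmonic functions as $p\to\infty$, is given in [5]. We know of no unconditional rate for the pressure in (1.2).

This paper asks whether the seepage problem has a convergence rate of its own. For flow driven by a $C^2$ boundary pressure, in a domain with a uniform exterior ball condition, it does, and the rate depends on the dimension. Theorem 1 gives the estimates and shows that a variational source condition with exponent $1/n$ holds automatically (for $n=2$, provided $\vartheta>0$). Example 1 shows that this exponent, and the uniform rate for $n\ge3$, cannot be improved.

Theorem 2 treats perturbed data in the same setting. In the plane, with $\vartheta>0$, we obtain the orders $\alpha^{1/2}$ and $\delta^{1/3}$ of [13] without its differentiability and source hypotheses. We also show that the smoothing of the jump used in [2, 4] needs no relation between $\varepsilon$ and $\alpha$. Theorem 3 and Example 2 concern distributed sources.

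The proof differentiates $u_\alpha$ with respect to $\alpha$ and uses a bounded subsolution of the linearized equation. Its construction adapts the observation of Stein and Weiss [14] that $|\nabla u|^{(n-2)/(n-1)}$ is subharmonic for harmonic $u$. The resulting Hardy inequality is in the spirit of the geometric Poincaré inequalities of [6, 15]. The truncation argument is Stampacchia's, and the link between the defect of the norm and variational source conditions is as in [10].

Below, $N=n-1$, $0<\alpha\le1/2$, $|\tau|=h+\delta+\varepsilon$, and $B_s(x)$ is the ball of radius $s$ about $x$.

## 2. MAIN RESULT

Until Theorem 3 we make the following assumption.

**(D)** We have $f=0$. Each point of $\partial\Omega$ lies on the boundary of a ball of radius $r\le1$ disjoint from $\Omega$. The function $b\in C^2(\mathbb R^n)$ satisfies $|b|,|\nabla b|,|D^2b|\le M$, where $M\ge1$.

The letter $C$ denotes constants of the form $C_0(M/r)^{C_0}$. Here $C_0$ depends only on $n,c_1,c_2$, on positive lower and upper bounds for $\beta$, and on an upper bound for $\operatorname{diam}\Omega$.

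We first replace $g$ by smooth laws. Write $g=c_1(\cdot-\beta)^++\tilde g$, where $\tilde g$ is nondecreasing and is extended by zero to the left. Let $\omega_k$ be a nonnegative mollifier supported in $[0,1/k]$, and put
$$g_k=\big[c_1(\cdot-\beta)^++\tilde g(\cdot-1/k)\big]*\omega_k .$$
Then
$$g(\xi-2/k)\le g_k(\xi)\le g(\xi),\qquad g_k'\ge\min\{c_1,kg_k\}.\tag{2.1}$$
Indeed, $g_k'\ge c_1$ beyond $\beta+1/k$, while on $[\beta,\beta+1/k]$ the function $g_k$ is convex and vanishes at $\beta$.

In Lemmas 1–4 the law is $g_k$, with $k\ge\max\{\alpha^{-2},c_1/(\alpha\beta)\}$, and $u$ is the corresponding regularized solution. Put
$$G(\xi)=g_k(\xi)+\alpha\xi,\qquad\psi=\frac{g_k}{G},\qquad P=\frac{\xi G'}{G},\qquad p_0=\frac{c_1}{c_2+1}\le1 .$$
For $\xi\le\beta$ we have $\psi=0$ and $P=1$. For $\xi>\beta$ we have $\psi\le\min\{1,g_k/(\alpha\beta)\}$. So (2.1) gives $g_k'\ge c_1\psi$, and also either $g_k'\ge c_1$ or $\psi\le\alpha g_k'/\beta$. Since $G\le(c_2+1)\xi$, it follows that
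$$P\ge p_0,\qquad \psi^2\le C(\psi^2+\alpha)G'.\tag{2.2}$$

The function $u$ solves $\operatorname{div}a(\nabla u)=0$, where $a(\zeta)=G(|\zeta|)\zeta/|\zeta|$. Functions of $\xi$ will be evaluated at $\xi=|\nabla u|$. With $\nu=\nabla u/\xi$ and $T=\Delta u-u_{\nu\nu}$, the equation reads
$$Pu_{\nu\nu}+T=0.\tag{2.3}$$

**Lemma 1.** *The function $u$ is smooth in $\Omega$, and $|u|,|\nabla u|\le\Lambda$, where $\Lambda=C_0M/r\ge\beta+1$.*

*Proof.* Comparison with constants gives $|u|\le M$. Let $B_r(x_1)$ be an exterior ball at $x_0\in\partial\Omega$. For $s=|x-x_1|\in[r,2r]$ put
$$v=b+\Theta(s),\qquad\Theta(s)=2^{l+3}M\big(1-(r/s)^l\big),\qquad l=2+4N/p_0,$$
and let $e=(x-x_1)/s$. Then $\Theta'\ge4M$, $\Theta'/s\ge M$, and
$$D^2v=\frac{\Theta'}s\big(\mathrm{Id}-(l+2)e\otimes e\big)+D^2b .$$
The direction $\nu$ of $\nabla v$ satisfies $(\nu\cdot e)^2\ge1/2$. Hence
$$v_{\nu\nu}\le-\frac{2N}{p_0}\frac{\Theta'}s,\qquad \Delta v-v_{\nu\nu}\le2N\frac{\Theta'}s .$$
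By (2.2) and (2.3), $v$ is a supersolution. Also $v\ge b$ on $\partial\Omega$, and $v>M$ for $s=2r$. Thus $u\le v$ in $\Omega\cap B_{2r}(x_1)$.

Together with the lower barrier $b-\Theta$, this gives $|u-b|\le C_0(M/r)\operatorname{dist}(\cdot,\partial\Omega)$. Comparing $u$ with its translates $u(\cdot+z)$ on $\Omega\cap(\Omega-z)$ now gives the gradient bound. Since $a$ is smooth and $Da\ge\alpha\,\mathrm{Id}$, interior smoothness follows from standard elliptic theory [7]. ∎

Introduce the linearized operator and its quadratic form:
$$\mathcal A=Da(\nabla u)=G'\nu\otimes\nu+\frac G\xi(\mathrm{Id}-\nu\otimes\nu),\qquad Ly=\operatorname{div}(\mathcal A\nabla y),\qquad Q(y)=\int_\Omega\mathcal A\nabla y\cdot\nabla y\,dx .$$
The matrix $\mathcal A$ is bounded, and $Q(y)\ge\alpha\|\nabla y\|^2$. Put
$$I_k(\alpha)=\int_\beta^\Lambda G^{-1/N}d\xi,\qquad K_2=\alpha^{1/N-1}I_k(\alpha),\qquad K_0=\begin{cases}K_2,&n\ge3,\\ K_2|\ln\alpha|,&n=2.\end{cases}$$
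Note that $K_0,K_2\ge1/C$.

**Lemma 2.** *For $j=0,2$ there is $\Phi_j\in C^{1,1}_{\rm loc}(\Omega)$ such that*
$$0\le\Phi_j\le CK_j,\qquad L\Phi_j\ge(1-\psi)^j(\Delta u)^2\quad\text{a.e.}\tag{2.4}$$
*Moreover,*
$$\int_\Omega(1-\psi)^j(\Delta u)^2y^2\,dx\le CK_jQ(y),\qquad\forall y\in H^1_0(\Omega).\tag{2.5}$$

*Proof.* Define
$$m(s)=\int_{\alpha\beta}^{s}t^{1/N-2}(\alpha/t)^j\,dt\quad(s\ge\alpha\beta),\qquad m(s)=0\quad(s<\alpha\beta),$$
$$R(\xi)=G(\xi)^{-1/N}m(G(\xi)),\qquad\Phi=\int_0^{|\nabla u|}R(\xi)\,d\xi .$$
For $s\le G(\Lambda)$ we have $m(s)\le C\alpha^{1/N-1}$, except when $N=1$ and $j=0$, in which case $m(s)\le C|\ln\alpha|$. Therefore $0\le\Phi\le CK_j$. As $R$ is Lipschitz and vanishes on $[0,\beta]$, we have $\Phi\in C^{1,1}_{\rm loc}$.

On the set $\{\xi\le\beta\}$ we have $\Delta u=0$. The locally Lipschitz field $\mathcal A\nabla\Phi$ vanishes there, so $L\Phi=0$ a.e. on this set.

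At a point where $\xi>\beta$, choose orthonormal coordinates with last axis $\nu$. Every first derivative of $u$ is annihilated by $L$. The Hessian of $\zeta\mapsto\int_0^{|\zeta|}R$ has eigenvalue $R'$ along $\nu$ and $R/\xi$ across it. Consequently,
$$L\Phi=G'R'u_{\nu\nu}^2+\frac{(GR)'}{\xi}\sum_{i\le N}u_{i\nu}^2+\frac{GR}{\xi^2}\sum_{i,l\le N}u_{il}^2 .$$
The middle term is nonnegative, because $GR=G^{1-1/N}m(G)$ is nondecreasing. The last term is at least $GRT^2/(N\xi^2)$. By (2.3), $G'u_{\nu\nu}=-GT/\xi$, so the first term equals
$$\frac{T^2}{\xi^2}\Big(G^{2-1/N}m'(G)-\frac{GR}N\Big).$$
The negative part cancels against the last term. Since $1-\psi=\alpha\xi/G$, we obtain
$$L\Phi\ge\xi^{-2}(\alpha/G)^jT^2=\xi^{-2-j}(1-\psi)^jT^2 .$$
Finally, $|\Delta u|=|1-1/P|\,|T|\le|T|/p_0$. Thus $\Phi_j=\Lambda^4p_0^{-2}\Phi$ satisfies (2.4).

Let $K>\sup\Phi_j$ and $\Psi=K-\Phi_j$. For $y\in C_c^\infty(\Omega)$,
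$$\frac1K\int_\Omega y^2L\Phi_j\,dx\le\int_\Omega\frac{y^2}\Psi L\Phi_j\,dx=\int_\Omega\mathcal A\nabla\Psi\cdot\nabla\frac{y^2}\Psi\,dx\le Q(y),$$
where the last step completes a square. Density and Fatou's lemma give (2.5). ∎

**Lemma 3.** *In $\Omega$ we have*
$$\operatorname{div}(\psi\nabla u)=(2\psi-1)\Delta u,\qquad\psi^2\le2\beta^{-2}\operatorname{div}(u\psi^2\nabla u)+C(\Delta u)^2.\tag{2.6}$$
*With $d\mu=(\psi^2+\alpha)\,dx$, every $y\in H_0^1(\Omega)$ satisfies*
$$\int_\Omega\psi|\nabla u\cdot\nabla y|\,dx\le C\mu(\{y\ne0\})^{1/2}Q(y)^{1/2},\qquad\int_\Omega y^2d\mu\le CK_0Q(y).\tag{2.7}$$

*Proof.* Since $a(\nabla u)=\alpha\nabla u/(1-\psi)$, the equation gives $\nabla u\cdot\nabla\psi=-(1-\psi)\Delta u$. This proves the identity in (2.6), and also
$$\operatorname{div}(u\psi^2\nabla u)=\psi^2\xi^2+u\psi(3\psi-2)\Delta u\ge\beta^2\psi^2-2\Lambda\psi|\Delta u| .$$
Young's inequality completes the proof of (2.6).

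By (2.2) and Lemma 1,
$$\psi^2(\nabla u\cdot\nabla y)^2\le C(\psi^2+\alpha)\,\mathcal A\nabla y\cdot\nabla y .$$
This gives the first estimate in (2.7), as well as $\|\psi\nabla u\cdot\nabla y\|^2\le CQ(y)$.

Now multiply the inequality in (2.6) by $y^2$, where $y\in C_c^\infty(\Omega)$, and integrate by parts. Using (2.5) with $j=0$, we get
$$\|\psi y\|^2\le C\|\psi y\|Q(y)^{1/2}+CK_0Q(y).$$
Hence $\|\psi y\|^2\le CK_0Q(y)$. Friedrichs' inequality gives $\alpha\|y\|^2\le CQ(y)$, and density finishes the proof. ∎

**Lemma 4.** *The derivative $w=\partial u/\partial\alpha$ exists in $H_0^1(\Omega)$, and*
$$0\le-\frac d{d\alpha}\|\nabla u\|^2\le CK_2,\qquad\|w\|_\infty\le C\big(K_0+K_0^{1/2}|\ln\alpha|\big).$$

*Proof.* By strong monotonicity, $u$ is a locally Lipschitz function of $\alpha$ with values in $H^1$. Its difference quotients solve linear equations whose coefficients are uniformly elliptic, bounded by Lemma 1, and convergent in measure to $\mathcal A$. They therefore converge in $H_0^1$ to the solution $w$ of
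$$\int_\Omega\mathcal A\nabla w\cdot\nabla y\,dx=-\int_\Omega\nabla u\cdot\nabla y\,dx,\qquad\forall y\in H_0^1(\Omega).\tag{2.8}$$
In particular, $\frac d{d\alpha}\|\nabla u\|^2=-2Q(w)$.

By (2.6),
$$\Delta u=\operatorname{div}(\psi\nabla u)+2(1-\psi)\Delta u .$$
Hence (2.7) and (2.5) with $j=2$ bound the right-hand side of (2.8) by $CK_2^{1/2}Q(y)^{1/2}$, first for $y\in C_c^\infty(\Omega)$ and then by density. Taking $y=w$ gives $Q(w)\le CK_2$, which is the first assertion.

For the second assertion we use (2.6) in the form
$$-Lw=\Delta u=-\operatorname{div}(\psi\nabla u)+2\psi\Delta u .$$
By (2.4) and (2.6), there is a constant $C_*\le C$ such that
$$2\psi|\Delta u|\le\psi^2+(\Delta u)^2\le2\beta^{-2}\operatorname{div}(u\psi^2\nabla u)+C_*L\Phi_0 .$$
Thus, for either sign, the function $z=\pm w+C_*\Phi_0$ satisfies
$$-Lz\le\operatorname{div}(\theta\psi\nabla u),\qquad\theta=\mp1+2\beta^{-2}u\psi,\qquad|\theta|\le C.\tag{2.9}$$

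The function $w$ is smooth in $\Omega$. It solves a uniformly elliptic equation whose right-hand side is the divergence of a bounded field, and $\Omega$ has uniform exterior cones. So $w$ is continuous up to $\partial\Omega$ and vanishes there [7, Theorems 8.27, 8.29].

For $t\ge t_0=1+C_*\sup\Phi_0$, the function $y_t=(z-t)^+$ therefore has compact support. Put $E_t=\{z>t\}$. Testing (2.9) with $y_t$ and applying both estimates in (2.7), we find
$$Q(y_t)\le C\mu(E_t),\qquad s^2\mu(E_{t+s})\le CK_0\,\mu(E_t)\quad(s>0).$$
So $\mu(E_t)$ is at least halved whenever $t$ increases by $CK_0^{1/2}$. Since $\alpha|E_t|\le\mu(E_t)$, there is a level
$$t_1\le t_0+CK_0^{1/2}|\ln\alpha|\qquad\text{with}\qquad|E_{t_1}|\le\alpha^{n/2}.$$

We also have $\alpha\|\nabla y_t\|^2\le C|E_t|$. By Sobolev's inequality, $Y(t)=\int_\Omega y_t\,dx$ satisfies
$$Y(t)\le C|E_t|^{1/n}\int_\Omega|\nabla y_t|\,dx\le C\alpha^{-1/2}|E_t|^{1+1/n},\qquad Y'(t)=-|E_t|\quad\text{a.e.}$$
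Integrating this differential inequality shows that $Y$ vanishes beyond $t_1+C\alpha^{-1/2}|E_{t_1}|^{1/n}\le t_1+C$. As $\pm w\le z$ and $t_0\le CK_0$, the lemma follows. ∎

We now return to the original law $g$.

**Theorem 1.** *Let (1.1) and (D) hold. Then*
$$\|u_\alpha-u_0\|_\infty\le\begin{cases}C\alpha^{1/(n-1)},&n\ge3,\\ C\alpha\ln^2\alpha,&n=2.\end{cases}\tag{2.10}$$
*If $n\ge3$, or if $n=2$ and $\vartheta>0$, then also*
$$\|\nabla(u_\alpha-u_0)\|^2\le\|\nabla u_0\|^2-\|\nabla u_\alpha\|^2\le C\alpha^{1/(n-1)},\tag{2.11}$$
$$\|\nabla u_0\|^2-\|\nabla v\|^2\le C\big(J(v)-J(u_0)\big)^{1/n},\qquad\forall v\in V.\tag{2.12}$$
*For $n=2$ the constants in (2.11) and (2.12) depend also on $\vartheta$. For $n=2$ and $\vartheta=0$, (2.11) holds with the right-hand side $C\alpha|\ln\alpha|$.*

*Proof.* Fix $0<\alpha'<\alpha$. For large $k$, Lemma 4 applies to all parameters in $[\alpha',\alpha]$, and we integrate its estimates over this interval.

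By (2.1), the primitive $F_k$ of $g_k$ satisfies $0\le F-F_k\le2c_2\xi/k$. By strong convexity, the regularized solutions for $g_k$ converge in $H^1$ to those for $g$. Also, boundedly on $[\alpha',\alpha]$,
$$I_k(t)\to I(t)=\int_\beta^\Lambda(g(\xi)+t\xi)^{-1/N}d\xi .$$
Letting $k\to\infty$ and then $\alpha'\to0$, we obtain
$$\|\nabla u_0\|^2-\|\nabla u_\alpha\|^2\le C\int_0^\alpha t^{1/N-1}I(t)\,dt.\tag{2.13}$$

Since $g(\xi)\ge\vartheta+c_1(\xi-\beta)$ for $\xi>\beta$, we have
$$I(t)\le C\quad(n\ge3),\qquad I(t)\le C\ln\Big(2+\frac1{\vartheta+t}\Big)\quad(n=2).$$
This proves the second inequality in (2.11) and its variant for $\vartheta=0$. It also shows that the bound for $\|w\|_\infty$ at the parameter $t$ is, in the limit, at most $Ct^{1/N-1}$ for $n\ge3$ and $C\ln^2t$ for $n=2$. Integration gives (2.10).

The minimizing properties of $u_\alpha$ and $u_0$ give
$$\alpha\int_\Omega\nabla u_\alpha\cdot\nabla(u_0-u_\alpha)\,dx\ge J(u_\alpha)-J(u_0)\ge0,$$
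which yields the first inequality in (2.11).

Finally, let $v\in V$ and $d=J(v)-J(u_0)$. Comparing $v$ with $u_\alpha$ and using (2.11), we get
$$\|\nabla u_0\|^2-\|\nabla v\|^2\le2d/\alpha+C\alpha^{1/N}.$$
If $0<d^{N/n}\le1/2$, take $\alpha=d^{N/n}$. For larger $d$, use $\|\nabla u_0\|\le C$. For $d=0$, use the definition of $u_0$. This proves (2.12). ∎

**Theorem 2.** *Let (1.1), (1.4) and (D) hold, with $\vartheta>0$ if $n=2$. The following estimates hold as $\tau\to0$.*

(i) *If $\alpha=(h+\delta)^{(2n-2)/(2n-1)}+\varepsilon^{(n-1)/n}$, then*
$$\|\nabla(u^\tau_\alpha-u_0)\|=O\big((h+\delta)^{1/(2n-1)}+\varepsilon^{1/(2n)}\big).$$

(ii) *Suppose that $u_*$ does not solve (1.2). Let $\alpha$ be chosen by the generalized discrepancy principle of [4],*
$$\alpha\|\nabla(u^\tau_\alpha-u_*)\|=|\tau|^p\alpha^{-q},\qquad q>0,\quad p=(1-1/n)(1+q).$$
*Then $\|\nabla(u^\tau_\alpha-u_0)\|=O(|\tau|^{1/(2n)})$.*

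(iii) *Let $\vartheta>0$ and $h=\delta=0$. Let $\varphi_\varepsilon$ be obtained by replacing the jump of $g$ with the linear ramp from $0$ at $\beta-\varepsilon$ to $\vartheta$ at $\beta$. Then, uniformly in $0<\alpha\le1/2$,*
$$\|\nabla(u^\tau_\alpha-u_0)\|=O\big(\alpha^{1/(2n-2)}+\varepsilon^{1/(2n)}\big).$$

*Proof.* Put $e=\|\nabla(u_\alpha^\tau-u_\alpha)\|$. Add the variational inequalities for $u^\tau_\alpha$ and $u_\alpha$. The monotonicity of $A_h$ and (1.4) give $\alpha e^2\le C(|\tau|e+\varepsilon)$. By (2.11),
$$\|\nabla(u^\tau_\alpha-u_0)\|\le C\big(\alpha^{1/(2N)}+|\tau|/\alpha+\sqrt{\varepsilon/\alpha}\,\big).\tag{2.14}$$
This proves (i).

The function $\rho(\alpha)=\alpha\|\nabla(u^\tau_\alpha-u_*)\|$ is continuous and nondecreasing [4, proof of Lemma 1]. For fixed $c>0$ and $\alpha=c|\tau|^{1-1/n}$, estimate (2.14) gives
$$\alpha^q\rho(\alpha)=c^{1+q}|\tau|^p\big(\|\nabla(u_0-u_*)\|+o(1)\big).$$
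Since $u_0\ne u_*$, the root in (ii) exists and lies between two positive multiples of $|\tau|^{1-1/n}$. Now (2.14) proves (ii).

In (iii) we have $|\varphi_\varepsilon-\varphi|\le\vartheta|\Omega|\varepsilon/2$, so (2.14) applies. For small $\varepsilon$, the smoothed law satisfies (1.1) with $\beta-\varepsilon$, $c_1$, $2c_2$ in place of $\beta$, $c_1$, $c_2$. Its integral $I(t)$ is $O(1)$ for $n\ge3$ and $O(1+\varepsilon|\ln t|)$ for $n=2$.

Put $\gamma=\max\{\alpha,\varepsilon^{N/n}\}$. Apply (2.13) and the first inequality in (2.11) to the smoothed law. They show that both $u^\tau_\alpha$ and $u^\tau_\gamma$ lie within $O(\gamma^{1/(2N)})$, in $H^1$, of the least-norm solution of the smoothed problem. It remains to apply (2.14) to $u^\tau_\gamma$. ∎

Because the constant in (2.10) depends polynomially on $M/r$, we can pass to rougher data and to distributed sources.

**Theorem 3.** *Let (1.1) hold, let $\Omega$ be a bounded Lipschitz domain, and let $b$ be bounded and Lipschitz on $\mathbb R^n$. Let $0\le f\in L^\infty(\Omega)$, extended by zero, and suppose that for some $c,\kappa>0$*
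$$\int_{B_s(x)}f\ge cs^\kappa,\qquad x\in\operatorname{supp}f,\quad0<s\le1.\tag{2.15}$$
*Then $\|u_\alpha-u_0\|_\infty=O(\alpha^\lambda)$ for some $\lambda>0$.*

Condition (2.15) holds, for example, when $f$ is a positive constant on each of finitely many Lipschitz subdomains and is zero elsewhere.

*Proof.* In this proof the constants may depend on all the data. The regularized integrands have quadratic growth uniformly in $\alpha$. By the De Giorgi theory for minimizers [8, Chapter 7], the functions $u_\alpha$, $0\le\alpha\le1/2$, are bounded in $C^\gamma(\overline\Omega)$ for some $\gamma>0$. Extend them by $b$.

We first estimate the error on $\operatorname{supp}f$. The optimality condition for $u_0$ provides $\sigma\in L^2(\Omega;\mathbb R^n)$ with $-\operatorname{div}\sigma=f$, such that $\sigma$ is a.e. a subgradient of $F(|\cdot|)$ at $\nabla u_0$. Put
$$W=F(|\nabla u_\alpha|)-F(|\nabla u_0|)-\sigma\cdot\nabla(u_\alpha-u_0),\qquad d_\alpha=(|\nabla u_\alpha|-\beta)^+ .$$
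Then
$$\int_\Omega W\,dx=J(u_\alpha)-J(u_0)\le\frac\alpha2\|\nabla u_0\|^2 .$$
The functions $(|\zeta|-\beta)^+$ and $F(|\zeta|)-\frac{c_1}2((|\zeta|-\beta)^+)^2$ are convex, so $W\ge\frac{c_1}2(d_\alpha-d_0)^2$. Moreover,
$$|\sigma\cdot\nabla(u_\alpha-u_0)|\le W+c_2(|\nabla u_\alpha|+|\nabla u_0|)\,|d_\alpha-d_0| .$$
Testing $-\operatorname{div}\sigma=f$ with $|u_\alpha-u_0|$, we conclude that
$$\int_\Omega f|u_\alpha-u_0|\,dx\le C\sqrt\alpha .$$
By (2.15) and the Hölder bound, $|u_\alpha-u_0|\le C\alpha^{\lambda_1}$ on $\operatorname{supp}f$, where $\lambda_1=\gamma/(2\gamma+2\kappa)$.

Next, let $Z=\operatorname{supp}f\cup(\mathbb R^n\setminus\Omega)$ and $D=\{x:\operatorname{dist}(x,Z)>s\}$, where $0<s\le1$. Outside $D$ we have $|u_\alpha-u_0|\le C(\alpha^{\lambda_1}+s^\gamma)$.

The set $D$ has exterior balls of radius $s$. The mollification $b_s$ of $u_0$ at scale $s$ satisfies $|b_s-u_0|\le Cs^\gamma$ and has $C^2$ norm at most $Cs^{-2}$. Let $v_\alpha$ and $v_0$ be the regularized and least-norm solutions in $D$ with boundary pressure $b_s$ and no source. The comparison principle for the strictly convex regularized functional gives
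$$|u_\alpha-v_\alpha|\le C(\alpha^{\lambda_1}+s^\gamma)\quad\text{in }D.$$
Letting $\alpha\to0$ gives $|u_0-v_0|\le Cs^\gamma$ in $D$. By (2.10), $|v_\alpha-v_0|\le Cs^{-C}\alpha^{1/n}$. Therefore
$$\|u_\alpha-u_0\|_\infty\le C\big(\alpha^{\lambda_1}+s^\gamma+s^{-C}\alpha^{1/n}\big).$$
Taking $s$ to be a sufficiently small power of $\alpha$ proves the theorem. ∎

**Remark.** We do not determine the best exponent for $\|\nabla(u_\alpha-u_0)\|$. Under (D) it lies between $1/(2n-2)$ and $1/(n-1)$, by Theorem 1 and Example 1 below. The exponents in Theorems 2 and 3 are not claimed to be optimal. Our upper bounds require the pressure to be prescribed on the whole boundary, so they do not cover the semipermeable part considered in [4]. Nor do they cover sources that change sign.

## 3. EXAMPLES

In both examples $g$ is any law satisfying (1.1).

**Example 1 (sharpness).** Let $f=0$ and
$$\Omega=\{x:\ |x|<1,\ 2x_n>|x|\},\qquad b=\beta|x|\ \text{ on }\partial\Omega .$$
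The domain is convex. Near the vertex the boundary values coincide with $2\beta x_n$, so they are the trace of a function in $C_c^\infty(\mathbb R^n)$. Thus (D) holds.

We have $J(\beta|x|)=0$, so every solution is $\beta$-Lipschitz. Considering the rays from the vertex shows that $u_0=\beta|x|$ is the only solution.

For small $t>0$ put
$$z=(1-t)|x+te_n|-\tfrac34t,\qquad v_t=\beta\max\big\{|x|,\min\{z,2x_n\}\big\}.$$
On the lateral boundary $2x_n=|x|$, and on the spherical part $z<1$. Hence $v_t\in V$.

With $\omega=x_n/|x|\in(1/2,1]$ we have
$$|x|+t\omega\le|x+te_n|\le|x|+t\omega+\frac{t^2}{2|x|}.$$
For $|x|\ge2t$ it follows that
$$z\le|x|+t(\omega-\tfrac12)<|x|+2|x|(\omega-\tfrac12)=2x_n .$$
So $|\nabla v_t|\le\beta$ outside $B_{2t}(0)$, while $|\nabla v_t|\le2\beta$ inside this ball. If $2t<|x|<1/16$ and $\omega>7/8$, then $z>|x|$, and so $|\nabla v_t|=(1-t)\beta$. Consequently, for small $t$,
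$$J(v_t)-J(u_0)\le Ct^n,\qquad\|\nabla u_0\|^2-\|\nabla v_t\|^2\ge ct,$$
with $c>0$. The exponent $1/n$ in (2.12) therefore cannot be increased.

Comparing $u_\alpha$ with $v_t$ gives
$$\|\nabla u_0\|^2-\|\nabla u_\alpha\|^2\ge ct-Ct^n/\alpha .$$
Choose $t$ to be a small multiple of $\alpha^{1/(n-1)}$. Then, for small $\alpha$ and some $c'>0$,
$$c'\alpha^{1/(n-1)}\le\|\nabla u_0\|^2-\|\nabla u_\alpha\|^2\le2\int_\Omega\nabla u_0\cdot\nabla(u_0-u_\alpha)\,dx=2\beta N\int_\Omega\frac{u_\alpha-u_0}{|x|}\,dx .$$
Thus the second inequality in (2.11) is sharp. Moreover, both $\|u_\alpha-u_0\|_\infty$ and $\|\nabla(u_\alpha-u_0)\|$ are bounded below by positive multiples of $\alpha^{1/(n-1)}$. Hence (2.10) is sharp for $n\ge3$, and sharp up to the logarithmic factor for $n=2$.

**Example 2 (a smooth source with no power rate).** Let $\Omega=B_1(0)$, $b=0$ and $f(x)=e^{-1/|x|}$. This source is smooth and nonnegative, but it violates (2.15) at the origin.

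The regularized solutions are radial and decreasing. The magnitude of their flux at radius $s$ is
$$\sigma(s)=s^{-N}\int_0^st^Ne^{-1/t}dt,\qquad0<\sigma(s)\le e^{-1/s}.$$
Therefore $-u_\alpha'(s)\le\sigma(s)/\alpha$, while in the limit $-u_0'(s)\ge\beta$.

For small $\alpha$ put $s_\alpha=1/\ln(2/(\alpha\beta))$. Then $(u_\alpha-u_0)'\ge\beta/2$ on $(0,s_\alpha)$, and hence
$$\|u_\alpha-u_0\|_\infty\ge\frac c{|\ln\alpha|},\qquad\|\nabla(u_\alpha-u_0)\|\ge\frac c{|\ln\alpha|^{n/2}} .$$
So (2.15) cannot be omitted from Theorem 3.

These functions are nonnegative and have no flux across a hyperplane through the origin. Restricted to a half-ball, they therefore also solve the exact and regularized problems of [4, Section 3], with the flat face semipermeable, the norm $\|\nabla\cdot\|$, and the selection element $0$. Thus the derivative and source hypotheses of [4, Theorem 1] do not hold for every seepage problem, even with smooth data.
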